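\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\corr}{\mathrm{corrected}}
\newcommand{\orig}{\mathrm{real}}

\title{A Short Proof of Valid Cox Inference on Synthetic Data:\\
From Pairwise Orderings to Inferential Fidelity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic survival records are useful for inference only if tests computed from
them can be trusted. Liu, Zhao and Li recently proved such a guarantee for Cox
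regression: when the generator is Wasserstein consistent and its score is
calibrated, a variance-corrected Wald test is asymptotically valid, and for
large synthetic samples it reproduces the original-data test at an explicit
rate. Their proof perturbs each ingredient of the sandwich covariance
separately and uses uniform empirical process bounds. We give a shorter,
elementary proof under the same assumptions and with the same rates. The Cox
score, information and score covariance are built from one kernel, which records
whether a subject is at risk when another subject has an event. A single
induction on this construction controls both the generator error and the
sampling error. The argument needs no empirical process theory and no time
regularity of risk-set averages. It also yields a total variation version of the
theorem that permits tied event times.
\end{abstract}

\tableofcontents

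\section{Introduction}
\label{sec:intro}

Generative models make it possible to share artificial patient records in place
of confidential ones. For time-to-event outcomes, the recipient will often fit
the proportional hazards model of \citet{cox1972} and test its coefficients. The
resulting estimate carries error from the original sample, from the generator,
and from the synthetic sample, and a valid test must account for all three.

\citet{liu2026} developed a theory for this problem. Its main result, their
Theorem~5, establishes the validity of a corrected Wald test and quantifies its
agreement with the test based on the original data. That theorem rests on their
Theorems~3 and~4, which bound the changes in the Cox coefficient and in its
sandwich covariance by a multiple of the Wasserstein distance $W_1$. Most of the
length of the proof lies in these two bounds. The obstacle is that $W_1$
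controls Lipschitz functions, whereas the at-risk indicator is discontinuous and
appears at several nested levels of the sandwich covariance.

We remove this obstacle once, before any Cox quantity is formed. Follow-up times
enter the analysis only through comparisons between two subjects, and a small
transport of the data rarely reverses such a comparison. Everything else is a
fixed sequence of Lipschitz maps and averages, and each of these operations
preserves the order of a mean absolute error.

The contributions are as follows.\\
\textbf{One induction for all perturbation bounds.} Lemma~\ref{lem:prop} covers
the score, the information and the score covariance, under a change of
distribution, a change of coefficient, and sampling.\\
\textbf{A complete proof at full strength.} Theorem~\ref{thm:main} contains
Theorem~5 of \citet{liu2026}, and Theorem~\ref{thm:stab} contains their
Theorems~2--4. The proofs use only calculus and basic probability. No result of
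that paper, and no asymptotic result for the Cox estimator, is assumed.\\
\textbf{Tied event times.} With total variation in place of $W_1$, the same
proof gives covariance stability and corrected inference without a density for
the follow-up time.

Section~\ref{sec:background} fixes notation and reviews earlier work.
Section~\ref{sec:kernel} introduces the kernel representation and its error
bounds. Section~\ref{sec:theory} states the stability and inference theorems,
and Section~\ref{sec:discussion} discusses their scope. All proofs are in
Appendix~\ref{app:proofs}.

\section{Background and Related Work}
\label{sec:background}

\subsection{Problem Setup and Notation}

A record $D=(X,Y,\Delta)$ consists of covariates $X\in\mathbb R^p$, a follow-up
time $Y\in[0,\tau]$ with $\tau<\infty$, and an event indicator
$\Delta\in\{0,1\}$. The original sample has $n$ independent records with law
$P_0$ and empirical law $P_n$. Let $\mathcal F_n$ be the $\sigma$-field
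generated by this sample and by any randomness used to fit the generator
$\widehat P_n$. Given $\mathcal F_n$, the synthetic sample has $m$ independent
records with law $\widehat P_n$ and empirical law $\widehat P_{n,m}$.

We write $Pf=\int f\,dP$ and use the Euclidean norm for vectors, matrices and
tuples of them. The distance $W_1$ has ground metric
$\|x-x'\|+|y-y'|+|\delta-\delta'|$, and $\TV(P,P')=\sup_E|P(E)-P'(E)|$.

\subsection{Related Work}

\noindent\textbf{Inference from synthetic data.}
The standard error factor $\sqrt{1+m/n}$ is due to \citet{raab2016} for
parametric generators. \citet{decruyenaere2024} obtain it for debiased deep
generators and general smooth functionals, subject to conditions on remainder
and empirical process terms. \citet{liu2026} treat the Cox model under explicit
distributional assumptions, and theirs is the only earlier proof of the theorem
that we know. It bounds in turn the risk-set moments, their ratios, the score,
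the information, the two parts of the influence function, the event-time measure
and the second moment. It then controls sampling error uniformly in time and in
the coefficient. Lemmas~\ref{lem:order}--\ref{lem:prop} below replace these
estimates. We retain three devices from their proof: the use of the density
bound when a time falls between two coupled times, the splitting of the score
remainder into a degenerate $V$-statistic and a product, and the concluding
conditioning and Wald statistic argument.

\noindent\textbf{Large-sample theory for Cox regression.}
The influence function goes back to \citet{reid1985} and the sandwich covariance
to \citet{lin1989}; see also \citet{sasieni1993} for behavior off the model.
Locating the root through concavity is classical
\citep{andersen1982,hjort1993}, and \citet{kuchibhotla2018} gives deterministic
inequalities of the same kind as our Lemma~\ref{lem:root}. The index counting in
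Lemma~\ref{lem:moment} is the usual variance calculation for $U$- and
$V$-statistics \citep{hoeffding1948}.

\noindent\textbf{Kernels and graph networks.}
Comparing features and pairwise relations under one coupling is the idea behind
the Gromov--Wasserstein distance and its fused version
\citep{memoli2011,vayer2018}. Our discrepancy $\rho$ is of this type.
Propagating an error through successive Lipschitz maps and kernel averages is
familiar from graph neural networks \citep{keriven2020,maskey2022}. Our
contribution is to write the Cox sandwich in this form, where the method applies
even though the kernel is discontinuous.

\section{At-Risk Kernel Framework}
\label{sec:kernel}

We recall the Cox quantities in Section~\ref{sec:setup}, rewrite them in
Section~\ref{sec:rep}, and bound their errors in Section~\ref{sec:errors}.

\subsection{Cox Model Setup}
\label{sec:setup}

For a law $P$, put $\nu_P(dt)=P(Y\in dt,\Delta=1)$ and
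\[
S_P^{(i)}(\beta,t)=P\{\ind(Y\ge t)e^{\beta^\top X}X^{\otimes i}\}\quad(i=0,1,2),
\qquad \overline X_P=S_P^{(1)}/S_P^{(0)}.
\]
The partial log-likelihood
$\ell_P(\beta)=P[\Delta\{\beta^\top X-\log S_P^{(0)}(\beta,Y)\}]$ has gradient
and negative Hessian
\[
U_P(\beta)=P[\Delta\{X-\overline X_P(\beta,Y)\}],\qquad
J_P(\beta)=\int\Bigl\{\frac{S_P^{(2)}}{S_P^{(0)}}
-\overline X_P\overline X_P^\top\Bigr\}(\beta,t)\,\nu_P(dt).
\]
The last integrand is a covariance matrix, so $\ell_P$ is concave. Define
\[
\xi_{P,\beta}(D)=\Delta\{X-\overline X_P(\beta,Y)\}
-e^{\beta^\top X}\int\ind(Y\ge t)
\frac{X-\overline X_P(\beta,t)}{S_P^{(0)}(\beta,t)}\,\nu_P(dt),
\qquad V_P(\beta)=P(\xi_{P,\beta}\xi_{P,\beta}^\top).
\]
The Cox coefficient $\beta(P)$ is the zero of $U_P$. The sandwich covariance
$\Sigma(P)$ is $J_P^{-1}V_PJ_P^{-1}$ evaluated at $\beta(P)$. We abbreviate
$\beta_0=\beta(P_0)$, $J_0=J_{P_0}(\beta_0)$ and $\Sigma_0=\Sigma(P_0)$. The
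proportional hazards model need not hold.

The following conditions, on a class of laws $\mathcal P_0$ containing $P_0$,
are those of \citet{liu2026} and carry the same numbers.

\begin{assumption}[Parameter set]\label{a:B}
$\beta_0$ is an interior point of a compact set $B\subset\mathbb R^p$.
\end{assumption}

\begin{assumption}[Covariates]\label{a:X}
Every $P\in\mathcal P_0$ is supported on
$\mathcal Z=\{x:\|x\|\le K\}\times[0,\tau]\times\{0,1\}$, for a fixed
$K<\infty$.
\end{assumption}

\begin{assumption}[Risk sets]\label{a:S}
$S_P^{(0)}\ge a>0$ on $B\times[0,\tau]$ for every $P\in\mathcal P_0$.
\end{assumption}

\begin{assumption}[Identification]\label{a:U}
$\beta_0$ is the only zero of $U_{P_0}$ in a neighborhood $\mathcal N\subset B$
of $\beta_0$.
\end{assumption}

\begin{assumption}[Information]\label{a:J}
$\lambda_{\min}\{J_{P_0}(\beta)\}\ge\kappa>0$ for $\beta\in\mathcal N$.
\end{assumption}

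\begin{assumption}[Follow-up times]\label{a:Y}
Under every $P\in\mathcal P_0$, the law of $Y$ restricted to $[0,\tau)$ has a
density bounded by a fixed $M<\infty$, and $P(Y=\tau,\Delta=1)=0$.
\end{assumption}

Assumptions~\ref{a:B}--\ref{a:J} are in force throughout.
Assumption~\ref{a:Y} is used only where stated. The letter $C$ denotes a finite
constant, changing between occurrences, that depends only on the fixed objects
in these assumptions.

Empirical laws need not belong to $\mathcal P_0$, so we use a larger class. Let
$L=\exp(K\max_{\beta\in B}\|\beta\|)$. Assumption~\ref{a:S} at $t=\tau$ gives
$P(Y=\tau)\ge a/L$ for $P\in\mathcal P_0$. Call a law $P$ on $\mathcal Z$
\emph{regular} if $P(Y=\tau)\ge a/(2L)$. For such a law, $\ell_P$ is smooth on
$\mathbb R^p$ and
\[
S_P^{(0)}\ge a_0:=a/(2L^2)\quad\text{on }B\times[0,\tau].
\]
By Chebyshev's inequality, the empirical law of $m$ independent records from any
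$P\in\mathcal P_0$ is regular with probability at least $1-C/m$.

\subsection{Kernel Representation}
\label{sec:rep}

For points $z_i=(x_i,y_i,\delta_i)$ of $\mathcal Z$, define the \emph{at-risk
kernel}
\[
k(z_1,z_2)=\delta_1\ind(y_2\ge y_1).
\]
A law $P$ on $\mathcal Z$ determines two averaging operators,
$Af(z)=P\{k(z,\cdot)f\}$ and $A^*f(z)=P\{k(\cdot,z)f\}$. Starting from the
coordinate functions $x,\delta$ and a constant $\beta\in B$, form the following
functions on $\mathcal Z$ and their summary $\Theta$:
\begin{equation}
\label{eq:recipe}
\begin{gathered}
w=e^{\beta^\top x},\qquad h=1/\max(Aw,a_0),\qquad \mu=h\,A(wx),\\
u=\delta x-\mu,\qquad \xi=u-wx\,A^*h+w\,A^*(h\mu),\\
\Theta(P,\beta)=\Bigl(Pu,\ \ P\{h\,A(wxx^\top)-\mu\mu^\top\},\ \
P(\xi\xi^\top)\Bigr).
\end{gathered}
\end{equation}
The truncation at $a_0$ makes these definitions meaningful for every law on
$\mathcal Z$. Since $A(wx^{\otimes i})=\delta S_P^{(i)}(\beta,y)$, a regular law
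has $h=1/S_P^{(0)}(\beta,y)$ whenever $\delta=1$. Values of $h$ at $\delta=0$
are always multiplied by zero. Hence, for regular $P$,
\begin{equation}
\label{eq:identify}
h\,Aw=\delta,\qquad \mu=\delta\overline X_P(\beta,y),\qquad
\xi=\xi_{P,\beta},\qquad
\Theta(P,\beta)=\bigl(U_P(\beta),J_P(\beta),V_P(\beta)\bigr).
\end{equation}

\subsection{Propagation of Errors}
\label{sec:errors}

Time enters \eqref{eq:recipe} only through $k$. We therefore compare two laws by
\begin{equation}
\label{eq:rho}
\rho(P,P')=\inf_\pi\E\bigl\{\|X_1-X_1'\|+|\Delta_1-\Delta_1'|
+|k(D_1,D_2)-k(D_1',D_2')|\bigr\},
\end{equation}
where $\pi$ ranges over couplings of $P$ and $P'$, and the pairs $(D_1,D_1')$
and $(D_2,D_2')$ are independent draws from $\pi$. Note that $\rho(P,P)=0$.

\begin{lemma}[Stability of pairwise orderings]
\label{lem:order}
For $P,P'\in\mathcal P_0$, we have $\rho(P,P')\le(2K+3)\TV(P,P')$. Under
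Assumption~\ref{a:Y}, also $\rho(P,P')\le2\max(1,M)\,W_1(P,P')$.
\end{lemma}

This is the only use of Assumption~\ref{a:Y}. The corresponding input for
sampling error is a variance calculation. In the next three lemmas, $Q$ is the
empirical law of $m$ independent records from $P$.

\begin{lemma}[Second moments]
\label{lem:moment}
Let $g$ be a bounded measurable function from $\mathcal Z^2$ to a Euclidean
space, with $Pg(z,\cdot)=0$ for all $z$. Then $R(z)=Qg(z,\cdot)$ satisfies
\[
\E\,Q\|R\|^2\le\|g\|_\infty^2/m,\qquad
\E\|(Q-P)R\|^2\le12\|g\|_\infty^2/m^2.
\]
\end{lemma}

The next lemma is the center of the argument. Its two parts have one proof.

\begin{lemma}[Error propagation]
\label{lem:prop}
For all laws $P,P'$ on $\mathcal Z$ and all $\beta,\beta'\in B$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\|\Theta(P',\beta')-\Theta(P,\beta)\|
\le C\{\rho(P,P')+\|\beta'-\beta\|\}$;
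\item $\E\|\Theta(Q,\beta)-\Theta(P,\beta)\|\le Cm^{-1/2}$.
\end{enumerate}
\end{lemma}

For a limit distribution we also need the leading term of the empirical score.

\begin{lemma}[Linearization of the score]
\label{lem:linear}
For $P\in\mathcal P_0$ and $\beta\in B$,
\[
P\xi_{P,\beta}=U_P(\beta),\qquad
\E\bigl[\|U_Q(\beta)-Q\xi_{P,\beta}\|\,\ind(Q\text{ is regular})\bigr]\le C/m.
\]
\end{lemma}

\section{Theory for Cox Inference on Synthetic Data}
\label{sec:theory}

We first pass from $\Theta$ to the coefficient and its covariance, and then turn
to the corrected test.

\subsection{Local Stability of the Coefficient and Covariance}

It is enough to know $\Theta$ at the single point $\beta_0$. Put
$\eta(P)=\|\Theta(P,\beta_0)-\Theta(P_0,\beta_0)\|$. The following lemma is
deterministic, so it serves for population and empirical laws alike.

\begin{lemma}[Solving the score equation]
\label{lem:root}
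There are $\varepsilon_0>0$ and a closed ball $\mathcal B\subset\mathcal N$ of
positive radius about $\beta_0$ with the following property. If $P$ is regular
and $\eta(P)\le\varepsilon_0$, then $U_P$ has exactly one zero $\beta(P)$, this
zero lies in $\mathcal B$, and
\begin{equation}
\label{eq:root}
\|\beta(P)-\beta_0\|+\|\Sigma(P)-\Sigma_0\|\le C\eta(P).
\end{equation}
Moreover, for every $b\in\mathcal B$ there is a matrix $\Gamma$ with
\begin{equation}
\label{eq:newton}
\beta(P)-b=\Gamma\,U_P(b),\qquad
\|\Gamma-J_0^{-1}\|\le C\{\eta(P)+\|b-\beta_0\|\}.
\end{equation}
\end{lemma}

\begin{theorem}[Local stability of $\beta$ and $\Sigma$]
\label{thm:stab}
Let $d=W_1$ under Assumptions~\ref{a:B}--\ref{a:Y}, or $d=\TV$ under
Assumptions~\ref{a:B}--\ref{a:J}. There is $\varepsilon>0$ such that every
$P\in\mathcal P_0$ with $d(P,P_0)\le\varepsilon$ has a unique Cox coefficient,
which lies in $\mathcal N$, and
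\[
\|\beta(P)-\beta(P_0)\|+\|\Sigma(P)-\Sigma(P_0)\|\le C\,d(P,P_0).
\]
\end{theorem}

\subsection{Validity and Fidelity of the Inference}

Fix a coordinate $j$ with $\Sigma_{jj}(P_0)>0$ and consider the hypothesis
$H_{0,j}:\beta_j(P_0)=b_j^0$. With $s_{n,m}=(n^{-1}+m^{-1})^{1/2}$, the original
and corrected Wald statistics are
\[
Z_{\orig}=\frac{\beta_j(P_n)-b_j^0}{\{\Sigma_{jj}(P_n)/n\}^{1/2}},\qquad
Z_{\corr}=\frac{\beta_j(\widehat P_{n,m})-b_j^0}
{s_{n,m}\{\Sigma_{jj}(\widehat P_{n,m})\}^{1/2}}.
\]
Applying $z\mapsto2\{1-\Phi(|z|)\}$ gives the $p$-values $p_{\orig}$ and
$p_{\corr}$. The proof shows that these quantities exist with probability
tending to one; elsewhere they may be defined arbitrarily.

\begin{assumption}[Score calibration]\label{a:c}
The residual $c_n=\|U_{\widehat P_n}\{\beta(P_n)\}\|$ is $o_p(s_{n,m})$.
\end{assumption}

\begin{theorem}[Corrected Cox inference]
\label{thm:main}
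In either setting of Theorem~\ref{thm:stab}, suppose that
$\widehat P_n\in\mathcal P_0$, that $d(\widehat P_n,P_0)=O_p(r_n)$ with
$r_n\to0$, and that Assumption~\ref{a:c} holds. Under $H_{0,j}$, as
$n,m\to\infty$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Validity and agreement.} Whatever the relative growth of $m$ and
$n$,
\[
Z_{\corr}\xrightarrow{d}N(0,1),\qquad
\sup_{t\in[0,1]}|\Pr(p_{\corr}\le t)-t|\to0.
\]
If $m/n\to\infty$, then $Z_{\corr}-Z_{\orig}$ and $p_{\corr}-p_{\orig}$ are
$o_p(1)$, and for each $\alpha\in(0,1)$,
\[
\Pr\{\ind(p_{\corr}\le\alpha)\ne\ind(p_{\orig}\le\alpha)\}\to0.
\]
\item \textbf{Rates.} If $m/n\to\infty$ and $c_n=O_p(\epsilon_n)$ for a
deterministic $\epsilon_n=o(n^{-1/2})$, then
\[
|Z_{\corr}-Z_{\orig}|+|p_{\corr}-p_{\orig}|
=O_p\bigl(\sqrt n\,\epsilon_n+r_n+n^{-1/2}+\sqrt{n/m}\bigr).
\]
\end{enumerate}
\end{theorem}

The case $d=W_1$ is Theorem~5 of \citet{liu2026}. Their Theorem~6 is part~(ii)
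for a calibrated generator, with $\epsilon_n=r_n/\sqrt n$.

\begin{remark}[Ties]
For $d=\TV$, the law of $Y$ may have atoms anywhere. The empirical score
$U_{P_n}$ then handles tied events by Breslow's convention.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Every risk-set quantity in the sandwich covariance is eventually averaged over
records. Its mean absolute error is therefore all that matters, and the same
short induction controls this error for a coupled law and for an empirical law.
This is why neither suprema over time nor smoothness in time appear in the
proof.

\noindent\textbf{Other functionals.}
Lemma~\ref{lem:prop} uses only the types of operation in \eqref{eq:recipe}. It
holds for any other summary obtained from $x$, $\delta$ and $\beta$ by finitely
many locally Lipschitz maps and applications of $A$, $A^*$ and $P$. Quantities
tied to the time scale, such as the baseline cumulative hazard at a fixed time,
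are not of this form.

\noindent\textbf{Limitations.}
Like the original proof, ours needs bounded covariates and a positive fraction
at risk at $\tau$. Score calibration is a hypothesis of the theorem. The
two-stage generator and the exponential tilting construction of \citet{liu2026}
are separate results, which we neither use nor reprove.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:order} (Stability of pairwise orderings)}

\begin{proof}
Under a maximal coupling, $\Pr(D_i\ne D_i')=\TV(P,P')$. The three terms of
\eqref{eq:rho} then have means at most $2K$, $1$ and $2$ times this probability.

For $W_1$, take any coupling and change $Y_2$, $Y_1$ and $\Delta_1$ one at a
time:
\begin{align*}
|k(D_1,D_2)-k(D_1',D_2')|
\le{}&\Delta_1|\ind(Y_2\ge Y_1)-\ind(Y_2'\ge Y_1)|\\
&+|\ind(Y_2'\ge Y_1)-\ind(Y_2'\ge Y_1')|+|\Delta_1-\Delta_1'|.
\end{align*}
The first term vanishes unless $Y_1$ is an event time between $Y_2$ and $Y_2'$.
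The second vanishes unless $\min(Y_1,Y_1')\le Y_2'<\max(Y_1,Y_1')$. In both
cases the middle time is independent of the two endpoints and must be below
$\tau$, up to a null set. By Assumption~\ref{a:Y}, each of these two terms has
mean at most $M\E|Y_1-Y_1'|$. Thus
\[
\rho(P,P')\le\E\{\|X_1-X_1'\|+2M|Y_1-Y_1'|+2|\Delta_1-\Delta_1'|\},
\]
and we take the infimum over couplings.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:moment} (Second moments)}

\begin{proof}
Let $D_1,\dots,D_m$ be the sample. Then
$\E\,Q\|R\|^2=m^{-3}\sum_{i,j,l}\E\langle g(D_i,D_j),g(D_i,D_l)\rangle$. If
$j\ne l$, one of $j,l$ occurs only once among $i,j,l$, and integrating out that
record gives zero. Only $m^2$ terms remain.

Next, $g^\circ(z_1,z_2)=g(z_1,z_2)-Pg(\cdot,z_2)$ has mean zero in each argument
and norm at most $2\|g\|_\infty$, and
$(Q-P)R=m^{-2}\sum_{i,j}g^\circ(D_i,D_j)$. In the expanded squared norm, a term
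has mean zero if one of its four indices occurs only once. At most $3m^2$ terms
remain.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:prop} (Error propagation)}

\begin{proof}
Formula \eqref{eq:recipe} builds $\Theta$ from the bounded inputs
$x,\delta,\beta$ by a fixed number of operations of two kinds:
\begin{itemize}
\item a pointwise locally Lipschitz map, namely a sum, a product, the
exponential, or $s\mapsto1/\max(s,a_0)$;
\item an average $f\mapsto F$, where $F(z)=P\{\chi(z,\cdot)f\}$ and $\chi$ is
$k$, its transpose, or $1$.
\end{itemize}
Since $0\le\chi\le1$, every intermediate function is bounded by a constant that
depends neither on the law nor on $\beta\in B$.

Let $f$ be an intermediate function computed from $(P,\beta)$. Let $f'$ be its
counterpart computed from $(P',\beta')$ in case~(a), or from $(Q,\beta)$ in
case~(b). In case~(a), fix a coupling $\pi$ and let $\rho_\pi$ be the
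expectation in \eqref{eq:rho}. Define
\[
\begin{array}{lll}
\text{(a)}&\quad\operatorname{err}(f)=\E\|f'(D_1')-f(D_1)\|,
&\quad\omega=\rho_\pi+\|\beta'-\beta\|;\\[3pt]
\text{(b)}&\quad\operatorname{err}(f)=\E\,Q\|f'-f\|,
&\quad\omega=m^{-1/2}.
\end{array}
\]
We show by induction that $\operatorname{err}(f)\le C\omega$. This holds for the
inputs. A pointwise operation preserves it, being Lipschitz on bounded sets. It
remains to consider an average $F$.

In case~(a), $F'(D_1')-F(D_1)$ is the conditional mean, given $(D_1,D_1')$, of
\[
\chi(D_1',D_2')\{f'(D_2')-f(D_2)\}+\{\chi(D_1',D_2')-\chi(D_1,D_2)\}f(D_2).
\]
The two pairs are exchangeable, so for each choice of $\chi$ we get
$\operatorname{err}(F)\le\operatorname{err}(f)+\|f\|_\infty\rho_\pi$.

In case~(b),
\[
F'(z)-F(z)=Q\{\chi(z,\cdot)(f'-f)\}+(Q-P)\{\chi(z,\cdot)f\}.
\]
The function $f$ is nonrandom, so Lemma~\ref{lem:moment} applies to the last
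term with $g(z_1,z_2)=\chi(z_1,z_2)f(z_2)-F(z_1)$. By Cauchy--Schwarz,
$\operatorname{err}(F)\le\operatorname{err}(f)+2\|f\|_\infty m^{-1/2}$.

This completes the induction. The components of $\Theta$ are constant functions,
so their errors are the quantities to be bounded. In case~(a), take the infimum
over $\pi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear} (Linearization of the score)}

\begin{proof}
Use \eqref{eq:recipe} for $(P,\beta)$, with primes for $(Q,\beta)$, and set
\[
g(z_1,z_2)=k(z_1,z_2)w(z_2)\{x_2-\mu(z_1)\},\qquad R(z)=Qg(z,\cdot).
\]
By \eqref{eq:identify}, $Pg(z,\cdot)=\{A(wx)-\mu Aw\}(z)=0$. By
\eqref{eq:recipe}, $\xi(z)=u(z)-P\{h\,g(\cdot,z)\}$. Integrating the latter
identity gives $P\xi=Pu=U_P(\beta)$ and $Q\xi=Qu-P(hR)$.

If $Q$ is regular, then $h'R=h'A'(wx)-\mu h'A'w=\mu'-\mu$, and so
$U_Q(\beta)=Qu-Q(h'R)$. Therefore
\[
Q\xi-U_Q(\beta)=(Q-P)(hR)+Q\{(h'-h)R\}.
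\]
The first term has mean norm at most $C/m$, by the second bound of
Lemma~\ref{lem:moment} for the kernel $h(z_1)g(z_1,z_2)$. For the other term,
$|h'-h|\le a_0^{-2}|A'w-Aw|$. The first bound of Lemma~\ref{lem:moment}, for the
kernels $g$ and $k(z_1,z_2)w(z_2)-Aw(z_1)$, shows that $\E\,Q\|R\|^2$ and
$\E\,Q|A'w-Aw|^2$ are at most $C/m$. Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:root} (Solving the score equation)}

\begin{proof}
Lemma~\ref{lem:prop}(a) with $P'=P$ gives a constant $C_1$ such that
\begin{equation}
\label{eq:near}
\|\Theta(P,\beta)-\Theta(P_0,\beta_0)\|\le\eta(P)+C_1\|\beta-\beta_0\|,
\qquad\beta\in B.
\end{equation}
Choose the radius $r$ of $\mathcal B\subset\mathcal N$ so that
$C_1r\le\kappa/4$, and put $\varepsilon_0=\kappa\min(1,r)/4$. By
\eqref{eq:identify} and \eqref{eq:near}, $\lambda_{\min}(J_P)\ge\kappa/2$ on
$\mathcal B$ and $\|U_P(\beta_0)\|\le\eta(P)$.

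Let $\beta_0+v$ maximize $\ell_P$ over $\mathcal B$. Moving toward $\beta_0$
cannot increase $\ell_P$, so
\[
0\le v^\top U_P(\beta_0+v)
=v^\top U_P(\beta_0)-\int_0^1v^\top J_P(\beta_0+tv)v\,dt
\le\eta(P)\|v\|-\frac\kappa2\|v\|^2.
\]
Thus $\|v\|\le2\eta(P)/\kappa\le r/2$. The maximizer is interior and is
therefore a zero of $U_P$. It is the only zero, because $\ell_P$ is concave on
$\mathbb R^p$ and strictly concave on $\mathcal B$.

The maps $J\mapsto J^{-1}$ and $(J,V)\mapsto J^{-1}VJ^{-1}$ are Lipschitz for
symmetric $J$ with $\lambda_{\min}(J)\ge\kappa/2$ and bounded $V$. Hence
\eqref{eq:near} at $\beta(P)$ completes the proof of \eqref{eq:root}. Finally,
$U_P(b)=\overline J\{\beta(P)-b\}$, where $\overline J$ is the average of $J_P$
over the segment from $b$ to $\beta(P)$. Taking $\Gamma=\overline J^{-1}$ and
applying \eqref{eq:near} along this segment gives \eqref{eq:newton}.
\end{proof}

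\subsection{Proof of Theorem~\ref{thm:stab} (Local stability)}

\begin{proof}
Every $P\in\mathcal P_0$ is regular, and Lemmas~\ref{lem:order}
and~\ref{lem:prop}(a) give $\eta(P)\le C\,d(P,P_0)$. Apply
Lemma~\ref{lem:root}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Corrected Cox inference)}

\begin{proof}
Write $G=\widehat P_n$ and $Q=\widehat P_{n,m}$. The constants in the lemmas are
uniform over $\mathcal P_0\times B$. We may therefore apply the lemmas to $Q$
conditionally on $\mathcal F_n$, at any $\mathcal F_n$-measurable point of $B$.

\noindent\textbf{Step 1: Existence and covariance rates.}\quad
Both $P_n$ and $Q$ are regular with probability tending to one. By
Lemmas~\ref{lem:order} and~\ref{lem:prop}, $\eta(P_n)=O_p(n^{-1/2})$ and
$\eta(Q)=O_p(r_n+m^{-1/2})$. So Lemma~\ref{lem:root} applies to both laws with
probability tending to one, and
\begin{equation}
\label{eq:cov}
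\|\beta(P_n)-\beta_0\|+\|\Sigma(P_n)-\Sigma_0\|=O_p(n^{-1/2}),\qquad
\|\Sigma(Q)-\Sigma_0\|=O_p(r_n+m^{-1/2}).
\end{equation}
Set $\widehat\beta=\beta(P_n)$ when that lemma applies to $P_n$, and
$\widehat\beta=\beta_0$ otherwise. Then $\widehat\beta$ is
$\mathcal F_n$-measurable and lies in $\mathcal B$.

\noindent\textbf{Step 2: The two sampling errors.}\quad
Define
\[
\zeta_1=\sqrt n\,J_0^{-1}(P_n-P_0)\xi_{P_0,\beta_0},\qquad
\zeta_2=\sqrt m\,J_0^{-1}(Q-G)\xi_{G,\widehat\beta}.
\]
Both have bounded second moments, since $\xi$ is uniformly bounded. By
Lemma~\ref{lem:linear},
\[
U_{P_n}(\beta_0)=n^{-1/2}J_0\zeta_1+O_p(n^{-1}),\qquad
U_Q(\widehat\beta)=U_G(\widehat\beta)+m^{-1/2}J_0\zeta_2+O_p(m^{-1}).
\]
Using \eqref{eq:newton} with $(P,b)=(P_n,\beta_0)$ and with
$(P,b)=(Q,\widehat\beta)$, we obtain
\begin{equation}
\label{eq:two}
\widehat\beta-\beta_0=n^{-1/2}\{\zeta_1+o_p(1)\},\qquad
\beta(Q)-\widehat\beta=m^{-1/2}\{\zeta_2+o_p(1)\}+O_p(c_n).
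\end{equation}

\noindent\textbf{Step 3: Validity.}\quad
The central limit theorem gives $\zeta_1\xrightarrow{d}N(0,\Sigma_0)$. Given
$\mathcal F_n$, the vector $\zeta_2$ is a normalized sum of $m$ centered,
uniformly bounded, i.i.d.\ terms with covariance
\[
\Sigma_n^*=J_0^{-1}\{V_G(\widehat\beta)
-U_G(\widehat\beta)U_G(\widehat\beta)^\top\}J_0^{-1}.
\]
Lemmas~\ref{lem:order} and~\ref{lem:prop}(a) give
$\Sigma_n^*\xrightarrow{p}\Sigma_0$. Thus, for each $t\in\mathbb R^p$,
\[
\E(e^{\mathrm it^\top\zeta_2}\mid\mathcal F_n)
=\Bigl\{1-\frac{t^\top\Sigma_n^*t}{2m}+O(m^{-3/2})\Bigr\}^m
\xrightarrow{p}e^{-t^\top\Sigma_0t/2}.
\]
As $\zeta_1$ is $\mathcal F_n$-measurable, bounded convergence shows that
$(\zeta_1,\zeta_2)$ converges in law to two independent $N(0,\Sigma_0)$ vectors.
By \eqref{eq:two} and Assumption~\ref{a:c},
\[
\frac{\beta(Q)-\beta_0}{s_{n,m}}
=\sqrt{\frac m{n+m}}\,\zeta_1+\sqrt{\frac n{n+m}}\,\zeta_2+o_p(1).
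\]
The squared weights sum to one, so the limit is $N(0,\Sigma_0)$ along every
subsequence on which the weights converge, and hence along the whole sequence.
With \eqref{eq:cov}, this gives $Z_{\corr}\xrightarrow{d}N(0,1)$; likewise
$Z_{\orig}\xrightarrow{d}N(0,1)$. Both $p$-values therefore converge in law to
the uniform distribution. Their distribution functions converge uniformly,
because the limit is continuous.

\noindent\textbf{Step 4: Agreement and rates.}\quad
Let $m/n\to\infty$. From the definitions,
\[
Z_{\corr}-Z_{\orig}
=\frac{\beta_j(Q)-\beta_j(P_n)}{s_{n,m}\Sigma_{jj}(Q)^{1/2}}
+Z_{\orig}\biggl[\Bigl\{\frac{\Sigma_{jj}(P_n)}
{(1+n/m)\Sigma_{jj}(Q)}\Bigr\}^{1/2}-1\biggr].
\]
The first term is $O_p(\sqrt n\,c_n+\sqrt{n/m})$ by \eqref{eq:two}. The second
is $O_p(r_n+n^{-1/2}+n/m)$ by \eqref{eq:cov}. Since
$z\mapsto2\{1-\Phi(|z|)\}$ is Lipschitz,
\[
|Z_{\corr}-Z_{\orig}|+|p_{\corr}-p_{\orig}|
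=O_p\bigl(\sqrt n\,c_n+r_n+n^{-1/2}+\sqrt{n/m}\bigr).
\]
This proves (ii). Assumption~\ref{a:c} alone makes the right side $o_p(1)$,
because $\sqrt n\,s_{n,m}\to1$. Finally, the two decisions can differ only if
$|p_{\orig}-\alpha|\le|p_{\corr}-p_{\orig}|$. This event has vanishing
probability, since the right side is $o_p(1)$ and the limit law of $p_{\orig}$
has no atom at $\alpha$. This completes (i).
\end{proof}

\end{document}
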